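# Tight Bounds for Purely Private Release of All Effective Reproduction Numbers in Undirected Networks with Wide Weight Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privatized next generation matrix lets an analyst evaluate $R_0$ and the effective reproduction number under every pattern of immunity. We determine how accurately all of these numbers can be released at once. Consider any connected, undirected, public graph with degree sequence $d$, and require $\epsilon$-differential privacy for weight changes of Frobenius norm $k$. We prove that the optimal worst-case expected error is $(k/\epsilon)\|d\|_2$ up to absolute constants, provided that $\epsilon\le\|d\|_2^2/d_{\max}$ and the weights may range over $(0,b]$ with $b\ge (k/\epsilon)\|d\|_2/\sqrt{d_{\min}}$. In this range the existing guarantee for the bounded Gaussian mechanism is at least of order $(k/\epsilon)\|d\|_1$. The optimum is attained by correlated noise built from a weighted Cholesky barrier. For somewhat wider weight ranges we also find the optimal error of mechanisms that randomize each weight independently. These lose a logarithmic factor on graphs of bounded degree.

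## I. Introduction

In a networked epidemic model with next generation matrix $W$, the basic reproduction number is the spectral radius $R_0=\rho(W)$. If only a fraction $s_i$ of community $i$ is susceptible, then spread is governed by the effective reproduction number $\rho(\mathrm{diag}(s)W)$. Comparing vaccination plans or closures means evaluating this number at many vectors $s$. The entries of $W$, however, come from sensitive contact and travel data.

Chen et al. [1] protect these entries with independent bounded Gaussian noise [2] of scale $\sigma$. They bound the expected error in $R_0$ by $\sigma\sqrt{n_w}$, where $n_w$ counts the positive entries of $W$. If $R_0$ is the only target, adding Laplace noise to it already gives error $k/\epsilon$ [3]. The advantage of perturbing $W$ is that one release serves every later analysis. Indeed, the proof in [1] bounds the norm of the perturbation, so its guarantee holds uniformly over all $s$.

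We ask how far this uniform guarantee can be improved. When the weight range is wide, it is at least of order $(k/\epsilon)\|d\|_1$, where $d$ is the degree sequence. We show that the $\ell_1$ norm can be replaced by the $\ell_2$ norm, and that no graph admits a further improvement beyond a constant factor.

The contributions are:

1. A dimension-free bound, with the best possible exponent, showing that approximate effective reproduction numbers determine a symmetric $W$ (Theorem 1).
2. A lower bound of order $(k/\epsilon)\|d\|_2$ for every connected graph and every mechanism, under the conditions on $\epsilon$ and $b$ in the abstract (Theorem 2).
3. An input perturbation mechanism that attains this order for all $\epsilon$ and $b$, with no logarithmic loss (Theorem 3).
4. The optimal order $(k/\epsilon)(\|d\|_2+\sqrt{n_w}\log n)$ for independent randomization of the weights on $n$ nodes, for the same $\epsilon$ and for $b$ at least this large (Theorem 4).

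**Relation to prior work:** The follow-up [4] to [1] privatizes local and cluster reproduction numbers. Private weights on a public graph were introduced in [5], and [6] gives recent lower bounds for combinatorial problems in that model. Spectral error has been studied for graphs under approximate privacy [7] and for covariance matrices under pure privacy [8], [9], with adjacency relations different from ours.

The best general upper bound that we know for our problem combines the $K$-norm mechanism of Hardt and Talwar [10] with the random matrix bounds of [11]. Section VI shows that it can exceed the optimum by a factor of order $n^{1/4}$. Delmas, Dronnier, and Zitt [12] study when two matrices have exactly the same effective reproduction numbers. Theorem 1 is a quantitative counterpart for symmetric matrices.

Several of our tools have earlier origins. The lower bound is a volume argument in the tradition of [10], using a small deformation at a different rate for each node. Weighted products of Cholesky pivots are the generalized power functions of symmetric cones [13]. Dagan and Kur [14] used noise confined by a barrier to remove a union-bound logarithm under approximate privacy. The Lipschitz envelope is the classical Pasch–Hausdorff construction, and bounding a Jacobian by a Laplacian is familiar from the Alexandrov–Bakelman–Pucci method. The main new ingredient is Lemma 2, a pointwise differential inequality valid for every sparsity pattern.

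## II. Background and Problem Formulation

### A. Notation

For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The symbols $c$ and $C$ denote positive absolute constants.

Let $G=([n],E)$ be connected and undirected, with $n\ge2$ and self loops allowed. Let $N(i)$ be the set of neighbors of $i$, which contains $i$ if there is a loop at $i$. Put $d_i=|N(i)|$ and $n_w=\|d\|_1$, and let $d_{\min}$ and $d_{\max}$ be the extreme degrees.

Let $\mathcal Z$ be the space of symmetric matrices that vanish off $E$, with the Frobenius inner product. Gradients $\nabla$, Laplacians $\Delta$, and densities are taken in $\mathcal Z$.

### B. Networked Epidemic Models

In the networked SIS and SIR models, the infected proportions obey $\dot x=\mathrm{diag}(s)Bx-\Gamma x$, and $W=\Gamma^{-1}B$. As in [1], we assume that $W$ is symmetric. For $s\in[0,1]^n$ and $S=\mathrm{diag}(s)$, define
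$$R(W,s)=\rho(SW)=\|S^{1/2}WS^{1/2}\|.$$
The second expression gives
$$|R(W,s)-R(W',s)|\le\|W-W'\|.\tag{1}$$

### C. Differential Privacy

**Definition 1** ([1], [3]). Two weight matrices on $G$ are *adjacent* if $\|W-W'\|_F\le k$. A mechanism $\mathcal M$, that is, a Markov kernel, is *$\epsilon$-differentially private* if $\mathbb P[\mathcal M(W)\in A]\le e^\epsilon\,\mathbb P[\mathcal M(W')\in A]$ for all adjacent $W,W'$ and all measurable $A$. ◊

### D. Setup for Private Analysis

The graph $G$ and a bound $b\in(0,\infty]$ are public. The sensitive matrix lies in
$$\mathcal W_b=\{W\in\mathcal Z:\ 0<w_{ij}\le b\text{ for all }\{i,j\}\in E\}.$$
A mechanism may release any object from which estimates $\tilde R(s)$ are computed. Its error is
$$\mathrm{err}(\mathcal M)=\sup_{W\in\mathcal W_b}\ \mathbb E\sup_{s\in[0,1]^n}|\tilde R(s)-R(W,s)|.$$

A mechanism is *entrywise* if it releases one random message per edge, the messages are independent, and each message depends only on its own edge's weight. The messages may then be post-processed jointly in any way. The mechanism of [1] is entrywise.

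### E. Problem Statement

**Problem 1.** Quantify what the numbers $R(W,s)$ reveal about $W$.

**Problem 2.** For each $G$, find the smallest error of an $\epsilon$-differentially private mechanism.

**Problem 3.** Do the same for entrywise mechanisms.

### F. Probability Background

**Lemma 1** ([11, Thm. 1.1 and Cor. 3.5]). *Let $X$ be a symmetric $n\times n$ matrix with entries $\lambda_{ij}\xi_{ij}$, where $\lambda_{ij}\ge0$ and the $\xi_{ij}$, $i\le j$, are independent standard Laplace variables. Then*
$$\mathbb E\|X\|\le C\Big(\max_i\big(\textstyle\sum_j\lambda_{ij}^2\big)^{1/2}+\max_{i,j}\lambda_{ij}\,\log n\Big).$$
*For standard Gaussian $\xi_{ij}$, the same bound holds with $\sqrt{\log n}$ in place of $\log n$.*

This lemma is used only in Theorem 4 and Section VI.

## III. Reconstruction Analysis with Effective Reproduction Numbers

Reconstruction attacks are the motivation for privacy in [1]. The following converse to (1) quantifies that threat and solves Problem 1.

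**Theorem 1.** *Let $W,W'$ be symmetric non-negative matrices with spectral radii at most $\bar R$. If $|R(W,s)-R(W',s)|\le\alpha$ for all $s\in[0,1]^n$, then*
$$\|W-W'\|\le6\sqrt{\alpha\bar R}+3\alpha.$$
*The exponent $1/2$ of $\alpha$ cannot be increased, even for $n=2$.*

*Proof:* See Appendix A. ∎

Because the square root is necessary, a lower bound for releasing $W$ in spectral norm does not transfer directly to reproduction numbers. The next section therefore treats them separately.

## IV. Lower Bound for All Mechanisms

**Theorem 2.** *Let $0<\epsilon\le\|d\|_2^2/d_{\max}$. Every $\epsilon$-differentially private mechanism on $\mathcal W_b$ satisfies*
$$\mathrm{err}(\mathcal M)\ge c\,\min\Big\{\frac k\epsilon\|d\|_2,\ b\sqrt{d_{\min}}\Big\}.$$
*This holds even if the error is measured only at $s\in\{0,1\}^n$.*

*Proof:* See Appendix B. ∎

**Remark 1.** The condition on $\epsilon$ holds whenever $\epsilon\le\sqrt n$, and on regular graphs it reads $\epsilon\le n_w$. The constant from our proof is very small, so the theorem is a statement about rates.

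## V. Privacy Mechanisms

### A. Barrier Mechanism

Choose $\beta\in\mathbb R^n_{>0}$ with
$$\beta_i^2=8\sum_{j\in N(i)}(\beta_i+\beta_j)\qquad\text{for all }i\in[n].\tag{2}$$
The square root of the right side defines a continuous monotone map of $[16,16d_{\max}]^n$ into itself. Its iterates from $(16,\dots,16)$ therefore increase to a solution. Summing (2) gives $\|\beta\|_2^2=16\sum_id_i\beta_i$, and hence
$$2\|\beta\|_2\le\Lambda:=32\|d\|_2.\tag{3}$$

Relabel the nodes so that $\beta_1\le\dots\le\beta_n$. For a positive definite matrix with Cholesky factorization $M=LL^T$, where $L$ is lower triangular, let
$$h(M)=-\sum_i\beta_i\log L_{ii}^2.$$
On $\Omega=\{Z\in\mathcal Z:\|Z\|<1\}$, define the barrier
$$U(Z)=h(I+Z)+h(I-Z).$$
Additive noise confined to $\Omega$ cannot give pure privacy, so we pass to the Lipschitz envelope
$$F(Z)=\min_{Y\in\Omega}\big\{U(Y)+\Lambda\|Z-Y\|_F\big\},\qquad Z\in\mathcal Z.\tag{4}$$

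**Mechanism 1** (Barrier mechanism). Draw $Z\in\mathcal Z$ with density proportional to $e^{-F}$, and set $\hat W=W+(k\Lambda/\epsilon)Z$. Release the point $\tilde W$ of the closure of $\mathcal W_b$ nearest to $\hat W$ in spectral norm, breaking ties by Frobenius distance. Set $\tilde R(s)=R(\tilde W,s)$. ◊

**Theorem 3.** *For all $k,\epsilon,b>0$, Mechanism 1 is $\epsilon$-differentially private. For every $W\in\mathcal W_b$ and $u\ge0$,*
$$\mathbb P\Big[\|\tilde W-W\|>\frac k\epsilon\big(64\|d\|_2+4u\big)\Big]\le e^{-u}.$$
*Consequently, $\mathrm{err}(\mathcal M)\le\frac k\epsilon(64\|d\|_2+4)$.*

*Proof:* See Appendix C. ∎

Theorems 2 and 3 solve Problem 2 up to absolute constants whenever
$$\epsilon\le\frac{\|d\|_2^2}{d_{\max}}\qquad\text{and}\qquad b\ge\frac k\epsilon\cdot\frac{\|d\|_2}{\sqrt{d_{\min}}}.\tag{5}$$

**Remark 2.** Since the guarantee is uniform, $s$ may be chosen after the release. For example, a plan that minimizes $\tilde R$ over any feasible set has a true reproduction number within $2\|\tilde W-W\|$ of the best feasible one.

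**Remark 3.** The law of $Z$ is log-concave and depends only on $G$. We do not analyze the running time of sampling it exactly.

### B. Entrywise Mechanisms

The next result addresses Problem 3. It gives the limit of changing the noise distributions or the post-processing in [1].

**Theorem 4.** *Let $\Xi=\|d\|_2+\sqrt{n_w}\log n$. Suppose $0<\epsilon\le\|d\|_2^2/d_{\max}$ and $b\ge k\Xi/\epsilon$. Then the infimum of $\mathrm{err}(\mathcal M)$ over $\epsilon$-differentially private entrywise mechanisms lies between $ck\Xi/\epsilon$ and $Ck\Xi/\epsilon$. The upper bound is attained by adding independent Laplace noise of scale*
$$\lambda_{ij}=\frac k\epsilon\cdot\frac{\sqrt2\,\Xi}{\sqrt{d_i+d_j+\log^2n}}$$
*to each edge $\{i,j\}$.*

*Proof:* See Appendix D. ∎

In this range, independent noise is therefore order-optimal exactly when $\|d\|_2^2/\|d\|_1$ is at least of order $\log^2n$.

## VI. Comparison on Example Networks

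The calibration in [1] requires $\sigma^2\ge kb\sqrt{|E|}/\epsilon$. Under (5) we have $b\ge(k/\epsilon)\sqrt{n_w}$, and always $|E|\ge n_w/2$. Hence the guarantee $\sigma\sqrt{n_w}$ is at least $2^{-1/4}(k/\epsilon)\|d\|_1$.

The $K$-norm mechanism [10] adds noise with density proportional to $e^{-\epsilon\|Z\|_F/k}$. This noise has a uniform direction and mean radius $|E|k/\epsilon$. Its expected spectral norm is thus of order
$$(k/\epsilon)\sqrt{n_w}\,\big(\sqrt{d_{\max}}+\sqrt{\log n}\big).$$
The upper estimate follows from Lemma 1, and the lower one from the largest row and the largest entry.

The table lists these orders in units of $k/\epsilon$, under the hypotheses of Theorem 4. The first two columns of values are guarantees of specific mechanisms, and the last two are optimal errors.

| Graph | Guarantee of [1], at best | $K$-norm guarantee | Best entrywise | Best overall |
|---|---|---|---|---|
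| Cycle or planar grid | $n$ | $\sqrt{n\log n}$ | $\sqrt n\log n$ | $\sqrt n$ |
| $\sqrt n$-regular, plus a hub joined to all nodes | $n^{3/2}$ | $n^{5/4}$ | $n$ | $n$ |
| Complete | $n^2$ | $n^{3/2}$ | $n^{3/2}$ | $n^{3/2}$ |

## VII. Conclusions

Under (5), the cost of releasing all effective reproduction numbers with pure privacy depends on the public graph only through $\|d\|_2$, up to absolute constants. On graphs of bounded degree with wide weight ranges, attaining this cost requires correlated noise. Narrower weight ranges, non-symmetric matrices, and short prescribed lists of vectors $s$ are not settled here.

## Appendix

We begin with the two lemmas behind Theorem 3.

**Lemma 2.** *The function $U$ is smooth and strictly convex on $\Omega$, tends to $+\infty$ at the boundary, and satisfies*
$$\Delta U\le\tfrac18\big(\Lambda+\|\nabla U\|_F\big)^2.$$

*Proof:* **Derivatives of $h$.** Write $\pi_i(M)=L_{ii}^2$ for the pivots of $M=LL^T$. Let $D=\mathrm{diag}(\beta)$ and $P=L^{-T}DL^{-1}$. For symmetric $X$, put $K=L^{-1}XL^{-T}$.

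Since $M+tX=L(I+tK)L^T$, we have $\pi_i(M+tX)=\pi_i(M)\pi_i(I+tK)$. The Schur complement formula gives
$$\pi_i(I+tK)=1+tK_{ii}-t^2\sum_{p<i}K_{pi}^2+O(t^3).$$
The first and second derivatives of $h$ at $M$ in direction $X$ are therefore
$$h'[X]=-\mathrm{tr}(PX),\qquad h''[X]=\sum_{p,q}\beta_{\max(p,q)}K_{pq}^2\le2\|D^{1/2}K\|_F^2.\tag{6}$$
In particular, $h$ and $U$ are strictly convex.

On $\Omega$, all pivots of $I\pm Z$ are at most $2$. Their product $\det(I-Z^2)$ tends to $0$ at the boundary, so $U\to\infty$ there.

**The Laplacian.** Let $l_i=L^{-1}e_i$ and $g_i=P_{ii}/\beta_i$, so that $\|D^{1/2}l_i\|_2^2=\beta_ig_i$. The vector $l_i$ is supported on indices $p\ge i$, where $\beta_p\ge\beta_i$. Hence $\|l_i\|_2^2\le g_i$.

An orthonormal basis of $\mathcal Z$ consists of $(e_ie_j^T+e_je_i^T)/\sqrt2$ for edges with $i\ne j$, and $e_ie_i^T$ for loops. For the first kind, $K=(l_il_j^T+l_jl_i^T)/\sqrt2$, and (6) gives $h''\le2(\beta_i+\beta_j)g_ig_j$. For a loop, $K=l_il_i^T$ and $h''\le2\beta_ig_i^2$.

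Sum over the basis, use $g_ig_j\le(g_i^2+g_j^2)/2$, and apply (2):
$$\Delta h\le\sum_i\sum_{j\in N(i)}(\beta_i+\beta_j)g_ig_j\le\sum_ig_i^2\sum_{j\in N(i)}(\beta_i+\beta_j)=\frac18\sum_iP_{ii}^2.\tag{7}$$

**The diagonal of $P$.** Let $P^\pm$ be the matrix $P$ at $M=I\pm Z$. By (6), $\nabla U$ agrees with $P^--P^+$ on $E$.

The matrix $MP=LDL^{-1}$ is triangular with diagonal $\beta$. Thus $P^\pm_{ii}\pm(ZP^\pm)_{ii}=\beta_i$. Adding these two identities and using that $Z$ vanishes off $E$ gives
$$P^+_{ii}+P^-_{ii}=2\beta_i+\sum_jz_{ij}(\nabla U)_{ij}.$$
Each row of $Z$ has Euclidean norm less than $1$. By the Cauchy–Schwarz and triangle inequalities,
$$\Big(\sum_i(P^+_{ii}+P^-_{ii})^2\Big)^{1/2}\le2\|\beta\|_2+\|\nabla U\|_F.$$
Since $P^\pm_{ii}>0$, the claim follows from (7) and (3). ∎

**Lemma 3.** *The function $F$ is $\Lambda$-Lipschitz and $e^{-F}$ is integrable. If $Z$ has density proportional to $e^{-F}$, then $\mathbb P[\|Z\|>1+t]\le e^{-\Lambda t/2}$ for all $t\ge0$.*

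*Proof:* By Lemma 2, the minimum in (4) is attained at a unique point $Y=Y(Z)\in\Omega$. As an infimal convolution, $F$ is convex and $\Lambda$-Lipschitz. It grows linearly because $\Omega$ is bounded and $U$ is bounded below. Hence $e^{-F}$ is integrable.

Let $r(Z)=\|Z-Y\|_F$. The necessary and sufficient optimality condition in (4) is
$$\nabla U(Y)=\Lambda\frac{Z-Y}{r}\ \text{ if }r>0,\qquad\|\nabla U(Y)\|_F\le\Lambda\ \text{ if }r=0.\tag{8}$$
In both cases $\|\nabla U(Y)\|_F\le\Lambda$, so Lemma 2 gives $\Delta U(Y)\le\Lambda^2/2$. Convexity gives $U(Y)\le U(0)+\Lambda\sqrt n$, so all minimizers lie in one compact subset of $\Omega$.

**Regularity of $F$.** For all sufficiently small $X\in\mathcal Z$, uniformly in $Z$,
$$F(Z+X)\le U(Y+X)+\Lambda r(Z),$$
with equality at $X=0$. It follows that
$$0\le F(Z+X)+F(Z-X)-2F(Z)\le U(Y+X)+U(Y-X)-2U(Y).$$
The right side is $O(\|X\|_F^2)$, uniformly in $Z$. So $F$ is both convex and semiconcave, and therefore has a Lipschitz gradient.

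The first display now gives $\nabla F(Z)=\nabla U(Y)$. The second gives $0\preceq\nabla^2F(Z)\preceq\nabla^2U(Y)$ almost everywhere. In particular, $\Delta F\le\Lambda^2/2$ almost everywhere.

**The tail.** Consider the Lipschitz map $\Psi(Z)=Z+(t/\Lambda)\nabla F(Z)$. By (8), the minimizer is constant along the ray from $Y$ through $Z$. Thus $\Psi$ maps $\{r>0\}$ onto $\{r>t\}$, and $F\circ\Psi=F+\Lambda t$ on $\{r>0\}$.

Almost everywhere, the Jacobian of $\Psi$ satisfies
$$\det\big(I+(t/\Lambda)\nabla^2F\big)\le e^{t\Delta F/\Lambda}\le e^{\Lambda t/2}.$$
The area formula then gives
$$\int_{\{r>t\}}e^{-F}\le e^{-\Lambda t}e^{\Lambda t/2}\int_{\{r>0\}}e^{-F}.$$
Since $\|Z\|\le\|Y\|+r<1+r$, the lemma follows. ∎

### A. Proof of Theorem 1

Let $x$ be a unit vector with positive entries, and let $\eta>0$. Define
$$s_i=\frac{\eta x_i}{(Wx)_i+\eta x_i}\in(0,1].$$
Then $SWx\le\eta x$ entrywise, so $R(W,s)\le\eta$ by the Collatz–Wielandt bound. Hence $R(W',s)\le\eta+\alpha$, which gives
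$$x^TW'x\le(\eta+\alpha)\,x^TS^{-1}x=(1+\alpha/\eta)(x^TWx+\eta).$$

Write $q(x)=x^T(W'-W)x$. We have shown that $q(x)\le\eta+\alpha+\alpha\bar R/\eta$. Optimize over $\eta$, exchange the roles of $W$ and $W'$, and use continuity. This yields
$$|q(x)|\le\big(2\sqrt{\alpha\bar R}+\alpha\big)\|x\|_2^2\qquad\text{for all }x\ge0.$$
For a general $x$ with positive and negative parts $x_\pm$, we have $q(x)=2q(x_+)+2q(x_-)-q(x_++x_-)$. This costs a factor of $3$ and proves the bound.

For sharpness, take $0<t\le1$ and
$$W=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad W'=\begin{pmatrix}1&t\\t&0\end{pmatrix}.$$
Then $R(W,s)=s_1$, while $\lambda=R(W',s)\ge s_1$ solves $\lambda(\lambda-s_1)=s_1s_2t^2$. The hypotheses thus hold with $\alpha=t^2$ and $\bar R=2$, and $\|W-W'\|=t$. ∎

### B. Proof of Theorem 2

Set
$$a=\min\Big\{\frac{k\|d\|_2}{2\epsilon},\ \frac{b\sqrt{d_{\min}}}6\Big\},\qquad\gamma=\frac{e^{-25}}4.$$
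Suppose for a contradiction that the error over $s\in\{0,1\}^n$ is $\alpha<\gamma a/24$. Fix $\eta\in(0,b)$ with $2\alpha+3\eta\le\gamma a/12$.

**A family of networks.** Take a maximum cut of $G$, and let $d_i'$ count the neighbors of $i$ across it. At least half of the neighbors of $i$ other than $i$ itself lie across the cut. Hence $d'_i\ge\max\{1,(d_i-1)/2\}\ge d_i/3$. Let $H$ be a side of the cut with $\sum_{i\in H}d_i^2\ge\|d\|_2^2/2$.

Let $Q$ be the cube of vectors $\theta$ with one coordinate $\theta_{ij}\in[-1,1]$ for each cut edge, where $i\in H$ and $j\notin H$. Give that edge the weight
$$w_{ij}(\theta)=\frac{a(2+\theta_{ij})}{\sqrt{d_i'}},$$
and give every other edge the weight $\eta/n$. The resulting matrix $W(\theta)$ lies in $\mathcal W_b$.

For $i\in H$ and $A\subseteq N(i)\setminus H$, let $s_{i,A}$ be the indicator vector of $\{i\}\cup A$. The cut edges inside this set form a star, whose spectral radius is
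$$f_{i,A}(\theta)=\Big(\sum_{j\in A}w_{ij}(\theta)^2\Big)^{1/2}\le3a.$$
By (1), $|R(W(\theta),s_{i,A})-f_{i,A}(\theta)|\le\eta$.

**Accuracy locates the weights of every star.** Choose a finite set $Q_0\subset Q$ that is an $\eta$-net for the distance $\max_{i,A}|f_{i,A}(\theta)-f_{i,A}(\theta')|$. Given the release, let $y\in Q_0$ minimize $\max_{i,A}|f_{i,A}(y)-\tilde R(s_{i,A})|$, with ties broken in a fixed order.

If $\mathcal E$ is the realized maximum error, then $|f_{i,A}(y)-f_{i,A}(\theta)|\le2\mathcal E+3\eta$ for all $i$ and $A$. Therefore
$$\Big|\sum_{j\in A}\big(w_{ij}(y)^2-w_{ij}(\theta)^2\big)\Big|\le6a(2\mathcal E+3\eta).$$
Apply this to $A=\{j:y_{ij}\ge\theta_{ij}\}$ and to its complement in $N(i)\setminus H$. Since $|w_{ij}(y)^2-w_{ij}(\theta)^2|\ge2a^2|y_{ij}-\theta_{ij}|/d_i'$, we obtain
$$\frac1{d_i'}\sum_j|y_{ij}-\theta_{ij}|\le\frac{6(2\mathcal E+3\eta)}a.$$

Now draw $\theta$ from the uniform distribution $\mu$ on $Q$. The right side has mean at most $\gamma/2$, so Markov's inequality gives
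$$\frac1{d_i'}\sum_j\mathbb P\big[|y_{ij}-\theta_{ij}|\ge\gamma\big]\le\frac12\qquad\text{for every }i\in H.\tag{9}$$

**A deformation within the adjacency radius.** Let $t_i=\epsilon d_i/(2\|d\|_2^2)$. The hypothesis on $\epsilon$ gives $t_i\le1/2$. Let $\mathrm{clip}$ denote projection onto $[-1,1]$. For each $y\in Q_0$, define $T_y:Q\to Q$ by
$$(T_y\theta)_{ij}=(1-t_i)\theta_{ij}+t_i\,\mathrm{clip}\Big(\frac{\theta_{ij}-y_{ij}}\gamma\Big).$$
Each coordinate map is piecewise linear and strictly increasing, and it moves its argument by at most $2t_i$. Hence $T_y$ is injective, and
$$\|W(T_y\theta)-W(\theta)\|_F^2\le8a^2\sum_{i\in H}t_i^2\le\frac{2a^2\epsilon^2}{\|d\|_2^2}\le k^2.$$

Let $p(y\mid\theta)$ be the law of $y$, and let $J_y$ be the Jacobian of $T_y$. A change of variables, privacy, and Jensen's inequality give, in turn,
$$1\ge\sum_y\int p(y\mid T_y\theta)J_y(\theta)\,d\mu(\theta)\ge e^{-\epsilon}\,\mathbb E[J_y(\theta)]\ge\exp\big(\mathbb E[\log J_y(\theta)]-\epsilon\big).\tag{10}$$

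If $|\theta_{ij}-y_{ij}|<\gamma$, coordinate $(i,j)$ contributes the factor $1-t_i+t_i/\gamma\ge\gamma^{-t_i}$ to $J_y$. Otherwise, apart from a null set, it contributes $1-t_i\ge4^{-t_i}$. Moreover,
$$\sum_{i\in H}d_i't_i\ge\frac{\epsilon}{6\|d\|_2^2}\sum_{i\in H}d_i^2\ge\frac\epsilon{12}.$$
Together with (9), these bounds give
$$\mathbb E[\log J_y(\theta)]\ge\frac12\log\Big(\frac1{4\gamma}\Big)\sum_{i\in H}d_i't_i\ge\frac{25}{24}\epsilon.$$
This contradicts (10). Hence the error is at least $\gamma a/24$. ∎

### C. Proof of Theorem 3

The density of $\hat W$ at $X$ is proportional to $\exp\big(-F(\epsilon(X-W)/(k\Lambda))\big)$, and its normalizing constant does not depend on $W$. Passing to an adjacent matrix moves the argument of $F$ by at most $\epsilon/\Lambda$. Since $F$ is $\Lambda$-Lipschitz, the density changes by a factor of at most $e^\epsilon$. The matrix $\tilde W$ is a post-processing of $\hat W$, so it is private as well.

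The true matrix $W$ is a candidate in the projection, so
$$\|\tilde W-W\|\le2\|\hat W-W\|=\frac{2k\Lambda}\epsilon\|Z\|.$$
Lemma 3 with $t=2u/\Lambda$ gives the tail bound. Integrating it and applying (1) gives the bound on the error. ∎

### D. Proof of Theorem 4

**Upper bound.** We have
$$\sum_{\{i,j\}\in E}(d_i+d_j+\log^2n)\le2\|d\|_2^2+n_w\log^2n\le2\Xi^2,$$
so $\sum_{e\in E}\lambda_e^{-2}\le\epsilon^2/k^2$. For adjacent inputs, the log-likelihood ratio is at most $\sum_e|w_e-w'_e|/\lambda_e$. By the Cauchy–Schwarz inequality, this is at most $\epsilon$.

Both $(\sum_{j\in N(i)}\lambda_{ij}^2)^{1/2}$ and $\lambda_{ij}\log n$ are at most $\sqrt2\,k\Xi/\epsilon$. Lemma 1 and (1) then bound the error by $Ck\Xi/\epsilon$. Projecting as in Mechanism 1 restores non-negative weights and at most doubles this bound.

**Lower bound.** Theorem 2 gives the term $\|d\|_2$, which suffices when $n=2$. For $n\ge3$, it remains to prove a lower bound of order $(k/\epsilon)\sqrt{n_w}\log n$.

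Let $m$ count the edges that are not loops. Then $m\ge n-1$ and $\epsilon\le n_w\le4m$. Put
$$\tau=\frac{k\sqrt m\,\log(n-1)}{2\epsilon},$$
so that $2\tau\le b$. Give every loop the weight $\tau/4$. Give the other edges independent weights, uniform on $\{\tau,2\tau\}$.

For a non-loop edge $\{i,j\}$, let $s$ be the indicator vector of its endpoints. Then $R(W,s)\in[w_{ij},w_{ij}+\tau/4]$. A realized error below $\tau/4$ therefore identifies all $m$ weights.

Let $\nu_e$ and $\nu_e'$ be the laws of the message of edge $e$ at weights $\tau$ and $2\tau$. Let $c_e$ be the essential supremum of $\log(d\nu'_e/d\nu_e)$. The two constant assignments are at Frobenius distance $\tau\sqrt{2m}$. Independence, together with privacy applied along the segment between them, gives
$$\frac1m\sum_ec_e\le\frac\epsilon m\Big\lceil\frac{\tau\sqrt{2m}}k\Big\rceil\le4+\log m.$$

The optimal test for edge $e$ fails with probability $\frac12\int\min(d\nu_e,d\nu'_e)\ge\frac12e^{-c_e}$. The weight–message pairs are independent across edges. So any procedure identifies all the weights with probability at most
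$$\prod_e\big(1-\tfrac12e^{-c_e}\big)\le\exp\Big(-\frac12\sum_ee^{-c_e}\Big)\le\exp(-e^{-4}/2),$$
where the last step uses Jensen's inequality.

The expected error is thus at least $c\tau$. This is of order $(k/\epsilon)\sqrt{n_w}\log n$, as required. ∎
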